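\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\id}{\operatorname{id}}

\title{Expressive Graph Representation in Minimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) with $K$ injective layers matches $K$ rounds of the Weisfeiler--Leman (WL) test. For attributes in $\R^d$ and maximum degree $M\ge3$, continuous injective layers make the node embedding grow exponentially in $K$. We determine how much of this growth is necessary. Suppose the multiset of final node embeddings of a continuous GNN with $R\ge K$ layers must separate all graphs, of all sizes, that $K$ rounds separate. We prove that the least possible embedding dimension is $\Theta\big(d(M-1)^{\max(0,\,2K-R)}\big)$, with absolute constants. From $2K$ layers on, $2d$ dimensions suffice, and this is exactly optimal once a $K$-hop neighborhood can hold $4d$ nodes. With more depth the hidden layers can be narrow as well: width $2d+2$ suffices for graphs of all sizes. On graphs with at most $n$ nodes, an explicit network of width $2d$ and depth $2n-1$ matches the full WL test for almost all weights. The previous guarantee required width $2nd+2$.
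\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute a vector for each node by repeatedly aggregating the vectors of its neighbors. They represent a graph through the multiset of these vectors. Their separating power is bounded by the Weisfeiler--Leman (WL) test, and the bound is attained when every layer is injective \cite{xu,morris}. For countably many node labels, one real number per node is enough for this \cite{amir,bravo}.

Continuous attributes are more expensive. Mao, Yao and Luo \cite{mao} built continuous injective aggregations for attributes in $\R^d$, and showed that a neighborhood of $M$ nodes then takes at least $dM$ dimensions. This cost compounds from layer to layer. They therefore reduce the dimension after each aggregation, and note that injectivity is lost in doing so. Later work keeps injectivity by bounding the number $n$ of nodes and using about $2nd$ dimensions per node \cite{fsw}. Both guarantees make each node store everything it has seen. Separating graphs asks for less, since the information only has to be present in the nodes taken together. How small can the embeddings be without any loss of expressive power?

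Here we answer this question up to an absolute constant. Let $w^*$ be the least output dimension with which an $R$-layer continuous GNN matches $K$ rounds of WL on all graphs of maximum degree at most $M$. For $M\ge3$ and $R\ge K$ we prove
\[
\tfrac15\,d\,(M-1)^{j}\ \le\ w^*\ \le\ 9\,d\,(M-1)^{j},\qquad j=\max(0,\,2K-R).
\]
The exponential growth is thus unavoidable with $K$ layers. Each further layer removes one factor of $M-1$, and the dependence on the degree disappears exactly at $2K$ layers.

The idea is visible on two stars whose centers have the same attribute. To tell the leaf sets $\{a,b\},\{c,e\}$ from $\{a,c\},\{b,e\}$ in one layer, the centers must record the grouping. With a second layer, each leaf can instead receive a short checksum of its own group. A leaf adds $d$ free parameters that could be tuned to cause a collision, and its checksum adds $d$ equations that a collision must satisfy. We turn this count into a proof for all graphs, including those with repeated attributes.

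Our contributions are the following (Table~\ref{tab}). (1) We represent arbitrarily large multisets of attributed trees by checksums of fixed length. (2) We derive the trade-off above, and show that from $2K$ layers on the optimum is exactly $2d$ unless neighborhoods are very small. (3) We make all hidden layers narrow, both for graphs of all sizes and, with almost arbitrary weights, for graphs of bounded size.

\begin{table}[h]
\centering\small
\caption{Node dimensions for attributes in $\R^d$, with $q=M-1$ and $0\le j\le K$.}
\label{tab}
\begin{tabular}{llllll}
\toprule
 & Graphs & WL rounds & Layers & Width & Output\\
\midrule
Injective layers \cite{mao} & degree $\le M$ & $K$ & $K$ & $\ge dq^K$ & $\ge dq^K$\\
FSW-GNN \cite{fsw} & $\le n$ nodes & all & $n$ & $2nd+2$ & $2nd+2$\\
\midrule
Theorem~\ref{th:main} & degree $\le M$ & $K$ & $2K-j$ & unrestricted & $\Theta(dq^j)$; $2d$ if $j=0$\\
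Theorem~\ref{th:narrow} & degree $\le M$ & $K$ & finite & $2d+2$ & $2d$\\
Theorem~\ref{th:generic} & $\le n$ nodes & all & $2n-1$ & $2d$ & $2d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Graphs are finite, simple and undirected. Node $v$ has an attribute $x_v\in\R^d$ and a set of neighbors $\cN(v)$. Fix $M\ge3$ and put $q=M-1$. Let $\cG_M$ be the class of all such graphs of maximum degree at most $M$, with no bound on their size. In these graphs a $j$-hop neighborhood has at most
\[
B_j=1+M(1+q+\dots+q^{j-1})\le 3q^j-2
\]
nodes. In particular $B_0=1$.

\textbf{Graph neural networks.}
An $R$-layer GNN starts from $H^{(0)}(v)=x_v$ and computes
\begin{equation}\label{eq:gnn}
H^{(k)}(v)=f^{(k)}\Big(H^{(k-1)}(v),\ \sum_{u\in\cN(v)}\Phi^{(k)}\big(H^{(k-1)}(u)\big)\Big),\qquad k=1,\dots,R.
\end{equation}
The combine functions $f^{(k)}$ and the transformation functions $\Phi^{(k)}$ are continuous maps between Euclidean spaces. The values of $\Phi^{(k)}$ are the \emph{messages}. The \emph{output dimension} is the dimension of $H^{(R)}$. The \emph{width} is the largest dimension of any state or message.

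\textbf{Expressive capability.}
The \emph{computation tree} $T^k(v)$ has one node for each walk of length at most $k$ from $v$. A walk carries the attribute of its endpoint, and its parent is obtained by deleting its last step. Rooted attributed trees are always taken up to isomorphism. It is standard that two nodes have the same color after $k$ WL rounds exactly when their trees $T^k$ agree, and that $H^{(k)}(v)$ is a function of $T^k(v)$ \cite{xu,morris,grohe}.

\begin{definition}[Expressive GNN]
An $R$-layer GNN is \emph{$K$-expressive} if any two graphs in $\cG_M$ with the same multiset of outputs $H^{(R)}(v)$ have the same multiset of trees $T^K(v)$. We write $w^*(d,M,K,R)$ for the least output dimension of such a GNN.
\end{definition}

Let $\cT_k$ be the set of all rooted attributed trees of depth at most $k$ in which every node has at most $M$ children. These trees have finitely many shapes. A function on $\cT_k$ is \emph{continuous} if, for each shape, it is continuous in the attributes. We write $x_T$ for the attribute at the root of $T$.

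\section{Methods}

\subsection{Multiset representation}

No single vector represents multisets of unbounded size continuously and injectively. We instead attach a short vector to each part that occurs in the multiset.

Fix $0\le j\le K$. For a node $t$ of depth at most $K-j$ in $T\in\cT_K$, the \emph{piece} at $t$ is the subtree rooted at $t$, cut off at depth $j$. Every node of $T$ lies in a piece. For $a\in\cT_j$, let $\#(a,T)$ be the number of such nodes $t$ whose piece is $a$. Call $T$ \emph{admissible} if each piece contains at most $B_j$ distinct attribute vectors. The trees $T^K(v)$ of graphs in $\cG_M$ are admissible. When $j=0$, the pieces are just the attributes of $T$.

\begin{theorem}\label{th:checksum}
There is a continuous map $\Psi:\cT_j\times\cT_K\to\R^{dB_j}$ such that every finite multiset $\mathcal S$ of admissible trees, of any size, is determined by the function
\begin{equation}\label{eq:checksum}
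a\ \longmapsto\ \sum_{T\in\mathcal S}\#(a,T)\,\Psi(a,T),\qquad a\in\cT_j .
\end{equation}
\end{theorem}

All proofs are in the appendix. The proof of Theorem~\ref{th:checksum} has three steps: 1.~we take $\Psi$ random and invariant under translation of the attributes; 2.~we extract independent equations from any collision; 3.~we show that they outnumber the free parameters.

\subsection{Minimal expressive graph representation}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $d,K\ge1$, $M\ge3$, $R\ge K$ and $j=\max(0,2K-R)$. Then
\[
\tfrac15\,d\,(M-1)^j\ \le\ w^*(d,M,K,R)\ \le\ 9\,d\,(M-1)^j .
\]
If $R\ge2K$, then $w^*(d,M,K,R)\le2d$, with equality whenever $B_K\ge4d$. No GNN with fewer than $K$ layers is $K$-expressive.
\end{theorem}

The lower bounds use only that the output is a continuous function of $T^R(v)$. They therefore also cover other continuous aggregations, attention, and outputs that concatenate all layers.

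\textbf{COMBINE function.}
The network for the upper bound has $2K-j$ layers and compresses only in its last combine function. Let $\id$ be a continuous code that is injective on computation trees of depth $j$. For $j=0$ we take the attribute itself. The output is
\begin{equation}\label{eq:output}
\big(\id(T^j(v)),\ y_v\big),\qquad
y_v=\sum_{\substack{\text{walks } v\to u\\ \text{of length}\,\le K-j}}\Psi\big(T^j(v),\,T^K(u)\big),
\end{equation}
where the sum is over all such walks from $v$, with any endpoint $u$. An individual $y_v$ depends on far more attributes than it can encode. However, reversing the walks gives
\begin{equation}\label{eq:reverse}
\sum_{v:\ T^j(v)=a}y_v=\sum_{u}\#\big(a,T^K(u)\big)\,\Psi\big(a,T^K(u)\big).
\end{equation}
The left side can be read from the multiset of outputs. The right side is the function \eqref{eq:checksum} for the multiset of $K$-round WL colors.

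\textbf{AGGREGATE function.}
The hidden layers of this network are wide. At small depth they have to be.

\begin{lemma}\label{lm:limit}
In a $K$-expressive GNN, the message dimensions of the layers add up to at least $\frac12d(M-1)^K$.
\end{lemma}

Given enough depth, every layer can be narrow. We give two constructions.

\textit{Fixed transformation.}
The first computes \eqref{eq:output} with $j=0$, one scalar at a time.

\begin{theorem}\label{th:narrow}
For all $d,K\ge1$ and $M\ge3$ there is a $K$-expressive GNN with one-dimensional messages, width $2d+2$ and output dimension $2d$.
\end{theorem}

\textit{Learnable transformation.}
The second is explicit and needs no degree bound, but it bounds the number of nodes by $n$. Fix a $C^1$ map $\varphi:\R^d\to\R^p$ that sends any $2n$ distinct points to linearly independent vectors. One example is the list of monomials of degree less than $2n$. Another is a hidden layer with an analytic non-polynomial activation, $2n(d+1)+1$ neurons and almost any weights \cite[Theorem~3.3]{amir}. Start from $y^0_v=0$ and set
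\begin{equation}\label{eq:learn}
y^t_v=P_t\,\varphi(y^{t-1}_v)+Q_t\sum_{u\in\cN(v)}\varphi(y^{t-1}_u)+\Lambda_t\sum_{u\in\cN(v)}(x_u-x_v)\ \in\R^d .
\end{equation}
This is a GNN of the form \eqref{eq:gnn} with state $(x_v,y^t_v)$ and message $(Q_t\varphi(y_u^{t-1})+\Lambda_tx_u,\,1)$. Its width is $2d$. The number of weights grows with $n$, but the $p$ features can be accumulated one by one and are never sent.

\begin{theorem}\label{th:generic}
Let $R\ge2n-1$. For Lebesgue almost all matrices $(P_t,Q_t,\Lambda_t)_{t\le R}$ the following holds. Any two graphs with at most $n$ nodes have the same multiset of outputs $(x_v,y_v^R)$ if and only if the WL test does not distinguish them. For $n\ge16d^2$, no GNN of output dimension less than $2d$ has this property.
\end{theorem}

For large $n$ the aggregations in \eqref{eq:learn} are far from injective, and nodes with different WL colors can collide. The proof shows that one pair of graphs cannot produce enough collisions to hide a difference.

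\textbf{READOUT function.}
All these results use the final layer alone. For graphs with at most $n$ nodes, a sum readout with $4nd+1$ coordinates is injective on multisets of $2d$-dimensional outputs \cite[Theorem~3.3]{amir}. Edgeless graphs show that $nd$ coordinates are necessary there. The factor $n$ is now paid once per graph, and no longer at every node of every layer.

\section{Related Work}

\textbf{Injective multiset functions.}
Power sums represent multisets of scalars \cite{zaheer}, and continuity forces the dimension to grow with the multiset \cite{wagstaff,corso}. For $M$ vectors in $\R^d$, at least $dM$ dimensions are necessary \cite{mao} and $2dM+1$ suffice \cite{dym,amir}. Our Lemma~\ref{lm:count} is the standard parameter count behind these upper bounds. Arguments of Borsuk--Ulam type give lower bounds for set models in \cite{wagstaff2,syed}. These results concern one vector for one bounded multiset.

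\textbf{Narrow graph neural networks.}
For discrete labels, WL can be simulated in polylogarithmic \cite{aamand} or constant \cite{amir,bravo} dimension. For continuous attributes, Hordan et al.\ \cite{hordan1,hordan2} avoid growth with depth by using the intrinsic dimension of the input. The closest result to Theorem~\ref{th:generic} is that of Sverdlov et al.\ \cite{fsw}, with width $2nd+2$ and $n$ layers. Their network is also bi-Lipschitz on compact domains, which we do not claim for ours. Applied to $K$-hop neighborhoods, the intrinsic dimension method gives $2dB_K+1$ dimensions for graphs of all sizes. We know of no earlier bound for continuous attributes that is independent of size, degree and number of rounds. Bottlenecks in message passing are studied in \cite{loukas,alon}, and Lemma~\ref{lm:limit} is a cut argument in the tradition of \cite{abelson,loukas}.

\textbf{Superpositions and topology.}
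Theorem~\ref{th:narrow} uses Kolmogorov's superposition theorem \cite{kolmogorov}. The cancelling families in our lower bounds resemble the arrays that Sternfeld used to study its sharpness \cite{sternfeld}. We find the family for the bound $2d$ with a standard characteristic class argument. Its products of spheres, placed at decreasing scales, come from the study of configuration spaces \cite{hung,bcclz}.

\section{Conclusion}

We determined, up to an absolute constant, the node dimension that a continuous GNN needs to match $K$ rounds of WL on attributed graphs. It falls geometrically between $K$ and $2K$ layers, and then equals $2d$ whenever $B_K\ge4d$. Dimension reduction therefore need not cost any expressive power. The results assume exact real arithmetic, and the networks of Theorems~\ref{th:main} and~\ref{th:narrow} use general continuous functions. Their numerical stability is open, as is the question whether $2d+2$ in Theorem~\ref{th:narrow} can be lowered to $2d$.

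\begin{thebibliography}{99}\small
\bibitem{aamand} A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. J. ACM 27, 1980.
\bibitem{alon} U. Alon, E. Yahav. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.
\bibitem{amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
\bibitem{bcclz} P. Blagojevi\'c, F. Cohen, M. Crabb, W. L\"uck, G. Ziegler. \emph{Equivariant Cohomology of Configuration Spaces Mod 2}. Springer, 2021.
\bibitem{bravo} C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. ICML, 2024.
\bibitem{corso} G. Corso, L. Cavalleri, D. Beaini, P. Li\`o, P. Veli\v{c}kovi\'c. Principal neighbourhood aggregation for graph nets. NeurIPS, 2020.
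\bibitem{dym} N. Dym, S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{grohe} M. Grohe. The logic of graph neural networks. LICS, 2021.
\bibitem{hordan1} S. Hordan, T. Amir, S. J. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. arXiv:2301.13821.
\bibitem{hordan2} S. Hordan, T. Amir, N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. ICML, 2024.
\bibitem{hung} N. H. V. Hung. The mod 2 equivariant cohomology algebras of configuration spaces. Pacific J. Math. 143, 1990.
\bibitem{husemoller} D. Husemoller. \emph{Fibre Bundles}, 3rd edition. Springer, 1994.
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR 114, 1957.
\bibitem{loukas} A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
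\bibitem{mao} C. Mao, L. Yao, Y. Luo. Towards expressive graph representation. arXiv:2010.05427.
\bibitem{morris} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
\bibitem{sternfeld} Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. Israel J. Math. 50, 1985.
\bibitem{fsw} Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118.
\bibitem{syed} A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
\bibitem{wagstaff} E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. ICML, 2019.
\bibitem{wagstaff2} E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. JMLR 23, 2022.
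\bibitem{xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
\bibitem{zaheer} M. Zaheer et al. Deep sets. NeurIPS, 2017.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Tools}

We use invariance of domain in the following form: a nonempty open subset of $\R^a$ has no continuous injection into $\R^b$ when $b<a$. Comparisons between vectors in $\R^d$ refer to the lexicographic order, which is invariant under translation.

\begin{lemma}\label{lm:count}
Let $\Omega\subset\R^a\times\R^b$ be open and let $E:\Omega\to\R^c$ be $C^1$. Suppose that $c>a$ and that the derivative of $E(\zeta,\theta)$ in $\theta$ has rank $c$ everywhere. Then for almost every $\theta$ there is no $\zeta$ with $(\zeta,\theta)\in\Omega$ and $E(\zeta,\theta)=0$.
\end{lemma}
\begin{proof}
The zero set is a $C^1$ submanifold of dimension $a+b-c<b$. Its projection to $\R^b$ therefore has measure zero.
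\end{proof}

Given real polynomials $\psi_0$ on $\R^d$ and $\psi_1,\dots,\psi_k$ on $\R^{d+1}$, define $\iota_i:\cT_i\to\R$ by
\[
\iota_0(T)=\psi_0(x_T),\qquad \iota_i(T)=\psi_i\Big(x_T,\ \sum_{T'}\iota_{i-1}(T')\Big),
\]
where $T'$ runs over the subtrees at the children of the root. We call $\iota_k$ a \emph{chain}. It is polynomial on each shape. A GNN computes $\iota_k(T^k(v))$ in $k\ge1$ layers, with scalar messages and one state coordinate besides $x_v$. The sum $\nu(T)$ of the squared norms of all attributes of $T$ is a chain.

\begin{lemma}\label{lm:code}
For each $k$ there is an injective map $e_k:\cT_k\to\R^{E_k}$ whose coordinates are chains, the first being $\nu$. Every continuous $f:\cT_k\to\R^w$ equals $\tilde f\circ e_k$ for a continuous $\tilde f:\R^{E_k}\to\R^w$. Hence, for $k\ge1$, $f(T^k(v))$ is the output of a $k$-layer GNN on $\cG_M$.
\end{lemma}
\begin{proof}
Let $T\ne T'$ in $\cT_k$, and let $S_i\subset\cT_i$ be the set of their subtrees rooted at depth $k-i$. We choose $\psi_0,\psi_1,\dots$ in turn so that the numbers $\iota_i(S)$, $S\in S_i$, are linearly independent over $\mathbb Q$. Polynomial interpolation allows this, because by induction distinct members of $S_i$ give distinct arguments of $\psi_i$. So some chain separates $T$ from $T'$.

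For each pair of shapes, consider the polynomials $\iota(T)-\iota(T')$ over all chains $\iota$. By Hilbert's basis theorem, finitely many of them have the same common zeros as all of them. Collect these chains over all pairs of shapes, together with $\nu$, to obtain $e_k$.

View $e_k$ as a map on a finite disjoint union of Euclidean spaces, one per shape. The coordinate $\nu$ makes it proper, and hence closed. It is thus a quotient map onto a closed subset of $\R^{E_k}$. The function $f$ is constant on its fibers, so it descends to a continuous function on that subset. Tietze's theorem extends this to $\tilde f$. The GNN runs the chains in parallel and applies $\tilde f$ in its last combine function.
\end{proof}

The last tool is a statement of Borsuk--Ulam type. Let $\Gamma=\Z_2^r$, with standard basis $\delta_1,\dots,\delta_r$. For $J\subset\{1,\dots,r\}$ put $\chi_J(s)=(-1)^{\sum_{l\in J}s_l}$. Let $U_k$ be the space of functions $\omega:\Gamma\to\R^D$ that depend only on $s_1,\dots,s_k$ and satisfy $\omega(s+\delta_k)=-\omega(s)$. Its dimension is $2^{k-1}D$. Let $\Sigma_k\subset U_k$ be the sphere on which the mean of $|\omega(s)|^2$ is $1$. The group $\Gamma$ acts on $\Sigma=\Sigma_1\times\dots\times\Sigma_r$ by translating the argument $s$.

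A continuous function $E:\Sigma\to\R$ has \emph{level $k$} if there is a set $J$ with $\max J=k$ such that $E(g\omega)=\chi_J(g)E(\omega)$ for all $g\in\Gamma$ and $\omega\in\Sigma$.

\begin{lemma}\label{lm:bu}
A family that consists, for each $k$, of $m_k<2^{k-1}D$ functions of level $k$ has a common zero in $\Sigma$.
\end{lemma}
\begin{proof}
We use two standard facts on cohomology mod $2$ \cite[Chapter~17]{husemoller}. First, the cohomology of the projectivization of a real vector bundle of rank $a$ is free over that of the base, with basis $1,t,\dots,t^{a-1}$. Here $t$ is the first Stiefel--Whitney class of the tautological line bundle. Second, if a sum of line bundles has a nowhere zero section, then the product of their first Stiefel--Whitney classes is zero.

An element of $\Gamma$ whose first nonzero coordinate is the $k$th acts as $-1$ on $U_k$ and trivially on $U_1,\dots,U_{k-1}$. So $\Z_2^k$ acts freely on $\Sigma_1\times\dots\times\Sigma_k$. Its quotient $X_k$ is the projectivization of the vector bundle
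\[
(\Sigma_1\times\dots\times\Sigma_{k-1}\times U_k)/\Z_2^{k-1}\ \longrightarrow\ X_{k-1},
\]
where $X_0$ is a point. The tautological bundle is the one associated with $\chi_{\{k\}}$. Call its class $t_k$.

A function with character $\chi_J$ is a section of a line bundle over $X_r$ with class $\sum_{l\in J}t_l$. The product $\pi_k$ of these classes over the functions of level $k$ is a monic polynomial in $t_k$ of degree $m_k<\dim U_k$, with coefficients in $H^*(X_{k-1})$. By the first fact and induction on $k$, $\pi_1\cdots\pi_k\ne0$ in $H^*(X_k)$. The second fact now gives a common zero.
\end{proof}

\subsection{Proof of Theorem~\ref{th:checksum}}

\noindent\textbf{1. The random map.}
Write $T+\tau$ for the tree obtained by adding $\tau\in\R^d$ to every attribute of $T$. Define
\[
z(a,T)=\big(e_j(a-x_a),\ e_K(T-x_a)\big).
\]
By Lemma~\ref{lm:code},
\begin{equation}\label{eq:translate}
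z(a,T)=z(a',T')\iff (a',T')=(a+\tau,\,T+\tau)\ \text{ for some }\tau .
\end{equation}
Let $F(z)=\sum_\alpha\theta_\alpha z^\alpha/\alpha!$, where $\alpha$ runs over all multi-indices and the $\theta_\alpha$ are independent and uniform in $[-1,1]^{dB_j}$. The series defines an analytic function on the whole space. We show that $\Psi=F\circ z$ works with probability one.

\medskip\noindent\textbf{2. The equations of a collision.}
Suppose two different multisets give the same function \eqref{eq:checksum}. The difference $\mu$ of their multiplicities is a nonzero, finitely supported, integer function on admissible trees, and
\begin{equation}\label{eq:collision}
\sum_T\mu(T)\,\#(a,T)\,F(z(a,T))=0\qquad\text{for all }a .
\end{equation}
Call a tree $T$ in the support of $\mu$ a \emph{leader} if no $T+\tau$ with $\tau>0$ is in the support. Every tree in the support is a translate of a leader. Let $\cA$ be the set of pieces of leaders, and put $N=|\cA|\ge1$.

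Let $z_1,\dots,z_L$ be the distinct points $z(a,T)$ for which $T$ is a leader and $a$ is a piece of $T$. By \eqref{eq:translate}, every point with a nonzero coefficient in \eqref{eq:collision} is among them. The equations with $a\in\cA$ therefore read
\begin{equation}\label{eq:matrix}
\sum_{i=1}^{L}C_{ai}\,F(z_i)=0\qquad(a\in\cA)
\end{equation}
for an integer $N\times L$ matrix $C$. For fixed $a$ the map $T\mapsto z(a,T)$ is injective, so each entry of $C$ comes from at most one term of \eqref{eq:collision}.

We claim that $C$ has rank $N$. For each $a\in\cA$ choose a leader $T_a$ with piece $a$, and consider the column of the point $z(a,T_a)$. Its entry in row $a$ is $\mu(T_a)\#(a,T_a)\ne0$. If its entry in row $a'$ is nonzero, then by \eqref{eq:translate} we have $a'=a+\tau$ with $T_a+\tau$ in the support. Since $T_a$ is a leader, $\tau\le0$. Thus $a'=a$ or $x_{a'}<x_a$. When $\cA$ is ordered by root attribute, these $N$ columns form a triangular matrix with nonzero diagonal. This proves the claim.

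\medskip\noindent\textbf{3. Counting parameters.}
Every attribute of a leader occurs in a member of $\cA$. So the leaders together contain at most $B_jN$ distinct attribute vectors. A common translation does not change the $z_i$, so we may take one of these vectors to be $0$. Hence
\[
z_i=Z_i(\zeta)\quad\text{for some }\zeta\in\R^{d(B_jN-1)},
\]
where the $Z_i$ are polynomial maps. They are determined by finite combinatorial data: the shapes of the leaders, which vector sits at which node, and which leader and piece define $z_i$. There are thus only countably many possible tuples $(C,Z_1,\dots,Z_L)$.

Fix one tuple, and fix the $\theta_\alpha$ with $|\alpha|\ge L$. Consider the open set of $\zeta$ for which the $Z_i(\zeta)$ are distinct. Polynomials of degree less than $L$ take arbitrary values at $L$ distinct points, and $C$ has rank $N$. So the left side of \eqref{eq:matrix} is an affine function of the remaining $\theta_\alpha$ of rank $dB_jN$. This exceeds the dimension of $\zeta$. By Lemma~\ref{lm:count}, there is almost surely no solution $\zeta$.

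For the fixed tuple, the set of coefficient sequences that admit a solution is $\sigma$-compact, hence measurable. By Fubini's theorem it has probability zero. A countable union over the tuples finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\noindent\textbf{1. The upper bounds.}
Layers can be added that leave the state unchanged, so we may assume $R=2K-j$.

For $j=0$ let $\id(a)=x_a\in\R^d$. For $j\ge1$ let $\id=W e_j$, where $W$ is a matrix with $2dB_j+1$ rows. Pairs $a,a'\in\cT_j$ with at most $B_j$ distinct attribute vectors each form finitely many families with $2dB_j$ parameters. On the open set where $e_j(a)\ne e_j(a')$, the expression $W(e_j(a)-e_j(a'))$ has rank $2dB_j+1$ in $W$. By Lemma~\ref{lm:count}, almost every $W$ makes $\id$ injective on these trees. They include all trees $T^j(v)$ of graphs in $\cG_M$.

For $S\in\cT_R$ with root $o$, let $S_t^k$ be the subtree at node $t$, cut off at depth $k$. The map
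\[
S\ \longmapsto\ \Big(\id(S_o^j),\ \sum_{t:\ \operatorname{depth}(t)\le K-j}\Psi(S_o^j,S_t^K)\Big)
\]
is continuous on $\cT_R$, and its value at $T^R(v)$ is \eqref{eq:output}. By Lemma~\ref{lm:code}, an $R$-layer GNN computes it.

The number $\#(a,T^K(u))$ counts the walks of length at most $K-j$ from $u$ to nodes $v$ with $T^j(v)=a$. Reversing these walks proves \eqref{eq:reverse}. By Theorem~\ref{th:checksum}, the GNN is $K$-expressive. Its output dimension is $2d$ if $j=0$, and $3dB_j+1\le9dq^j$ otherwise.

\medskip\noindent\textbf{2. The lower bound $dq^j/5$.}
Take a $K$-expressive GNN of output dimension $w$. One-node graphs give $w\ge d$, which settles the case $R>2K$. Now let $R=K+m$ with $0\le m\le K$.

Take a complete $q$-ary tree of depth $K$, and attach to its root a path of length $K$ that ends in a node $\lambda$. This graph has maximum degree at most $M$. Fix distinct nonzero vectors $\beta_0,\beta_1$. Assign to the $q^K$ leaves of the $q$-ary tree pairwise disjoint open balls that avoid $0,\beta_0,\beta_1$. For a point $A$ in the product of these balls, let $G(A,\beta)$ carry $A$ on those leaves, $\beta$ on $\lambda$, and $0$ elsewhere.

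Let $Y$ be the set of nodes within distance $R$ of both $\lambda$ and one of those leaves. It consists of the tree nodes of depth at most $m$ and of $m$ further nodes on the path. So $|Y|\le2q^m+m\le\frac52q^m$.

Map $A$ to the list of the outputs at the nodes of $Y$ in $G(A,\beta_0)$ and in $G(A,\beta_1)$. This is a continuous map from an open subset of $\R^{dq^K}$ to $\R^{2w|Y|}$. We show that it is injective. Suppose $A\ne A'$ have the same image, and compare
\[
G=G(A,\beta_0)\sqcup G(A',\beta_1),\qquad G'=G(A',\beta_0)\sqcup G(A,\beta_1).
\]
The output of a node farther than $R$ from $\lambda$ does not depend on $\beta$. Match each such node of $G$ with its copy in the component of $G'$ that has the same leaf attributes. Every other node either lies in $Y$ or has an output that does not depend on $A$. Match it with its copy in the component that has the same $\beta$. This is a bijection that preserves outputs.

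On the other hand, the tree $T^K$ of the root of $G(A,\beta_0)$ contains $\beta_0$ and all entries of $A$. No component of $G'$ contains all these vectors. This contradicts $K$-expressiveness.

By invariance of domain, $5wq^m\ge dq^K$, that is, $w\ge dq^{2K-R}/5$. If $R<K$, then $Y$ is empty, and the same two graphs give a contradiction for any $A\ne A'$ and any $w$.

\medskip\noindent\textbf{3. The lower bound $2d$.}
Let $B_K\ge4d$, and take any GNN with output dimension $w\le2d-1$. Let $\ell=2^{r-1}$ be the least power of two with $\ell\ge2d$. Then $r\ge2$ and $\ell<4d\le B_K$. So there is a tree $S$ on the nodes $1,\dots,\ell$, of maximum degree at most $M$, with a center that is within distance $K$ of all nodes.

Assign pairwise disjoint open balls to the nodes of $S$. Let $O\subset\R^D$, $D=\ell d$, be their product. For $p\in O$, let $S(p)$ be the tree with attributes $p$, and let $h_i(p)\in\R^w$ be the output at its node $i$. Split the nodes into sets $I_1,\dots,I_r$ with $|I_l|=\ell2^{-l}$ for $l<r$ and $|I_r|=1$. We will find points $p(s)\in O$, $s\in\Gamma=\Z_2^r$, such that
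\begin{itemize}
\item[(a)] $h_i(p(s))=h_i(p(s+\delta_l))$ for all $s$, all $l$ and all $i\in I_l$;
\item[(b)] some $p(s^*)$ differs from every $p(s)$ with $s\ne s^*$.
\end{itemize}

These suffice. Let $G_0$ and $G_1$ be the disjoint unions of the $S(p(s))$ over the $s$ with even and with odd coordinate sum, respectively. For $i\in I_l$, send node $i$ of copy $s$ to node $i$ of copy $s+\delta_l$. By (a), this is a bijection from the nodes of $G_0$ to those of $G_1$ that preserves outputs. The tree $T^K$ of the center of copy $s^*$ contains all entries of $p(s^*)$. By (b), no component of the other graph contains them all. So the GNN is not $K$-expressive. Note that each graph has $\ell^2<16d^2$ nodes.

To find the points, fix $p_0\in O$. For $\omega=(\omega_1,\dots,\omega_r)\in\Sigma$ put
\[
p_\omega(s)=p_0+\sum_{k=1}^r\varepsilon^k\omega_k(s).
\]
Always $|\omega_k(s)|\le2^{r/2}$. Choose $\varepsilon\in(0,1)$ so small that all these points lie in $O$ and $2^{r/2}\varepsilon/(1-\varepsilon)<1$. We impose two families of equations on $\omega$:
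\begin{align}
\sum_s\chi_J(s)\,h_i(p_\omega(s))&=0 &&(1\le l\le r,\ i\in I_l,\ J\ni l),\label{eq:bu1}\\
\sum_s\chi_J(s)\,|\omega_l(s)|^2&=0 &&(l<r,\ \emptyset\ne J\subset\{1,\dots,l-1\}).\label{eq:bu2}
\end{align}
Each scalar equation has level $\max J$.

The number of sets $J\ni l$ with $\max J=k$ is $2^{k-1}$ if $l=k$, and $2^{k-2}$ if $l<k$. So the number of equations of level $k$ is $2^{k-1}$ times
\[
w\Big(|I_k|+\tfrac12\sum_{l<k}|I_l|\Big)+\max(0,\,r-1-k).
\]
For $k<r$ the bracket equals $\ell/2$. The expression is then at most $\ell d-\ell/2+r-2$, which is less than $D$ because $r-2<2^{r-2}=\ell/2$. For $k=r$ the expression is at most $(2d-1)(\ell+1)/2$, which is less than $D$ because $\ell\ge2d$. Lemma~\ref{lm:bu} gives a solution $\omega$. Put $p=p_\omega$.

By \eqref{eq:bu1}, for $i\in I_l$ the Fourier expansion of $s\mapsto h_i(p(s))$ has no term that involves $s_l$. This is (a).

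The function $|\omega_l(s)|^2$ depends only on $s_1,\dots,s_{l-1}$. So \eqref{eq:bu2} gives $|\omega_l(s)|=1$ for all $s$ and all $l<r$. If $s$ and $s'$ first differ in a coordinate $l<r$, then
\[
|p(s)-p(s')|\ \ge\ 2\varepsilon^l-2\cdot2^{r/2}\sum_{k>l}\varepsilon^k\ >\ 0 .
\]
Finally choose $s^*$ with $\omega_r(s^*)\ne0$. Then also $p(s^*)-p(s^*+\delta_r)=2\varepsilon^r\omega_r(s^*)\ne0$. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lm:limit}}

Give a root two groups of $\lfloor M/2\rfloor$ children, and make each child the root of a complete $q$-ary tree of depth $K-1$. Each of the two sides has $\lfloor M/2\rfloor q^{K-1}\ge q^K/2$ leaves. Assign to the leaves of one side pairwise disjoint open balls that avoid $0$, and use the same balls on the other side. Let $G(A,A')$ carry $A$ and $A'$ on the leaves of the two sides, and $0$ elsewhere.

Let $\sigma(A)$ list, for all layers, the sum of the messages that the root of $G(A,A)$ receives from one side. By symmetry, the choice of side does not matter. Suppose $\sigma(A)=\sigma(A')$ with $A\ne A'$. Induction on the layer shows three things. The root has the same state in $G(A,A)$, $G(A',A')$ and $G(A,A')$. The first side of $G(A,A')$ has the same states as in $G(A,A)$. The second side has the same states as in $G(A',A')$.

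Hence $G(A,A)\sqcup G(A',A')$ has the same multiset of outputs as two copies of $G(A,A')$. The tree $T^K$ of a root in the second graph contains all entries of both $A$ and $A'$, and no component of the first graph does. This contradicts $K$-expressiveness. So $\sigma$ is injective, and invariance of domain gives the bound. \qed

\subsection{Proof of Theorem~\ref{th:narrow}}

Kolmogorov's theorem \cite{kolmogorov} states that every continuous function on $[-1,1]^E$ has the form $\sum_{k=0}^{2E}g_k\big(\sum_{l=1}^E\gamma_{kl}(t_l)\big)$, with continuous functions $g_k$ and $\gamma_{kl}$ of one variable.

Take \eqref{eq:output} with $j=0$. We saw that each coordinate of $y_v$ is $f(T^{2K}(v))$ for a continuous $f:\cT_{2K}\to\R$. Write $e=e_{2K}=(\iota^1,\dots,\iota^E)$, with $\iota^1=\nu$. Since $f$ is bounded on each sublevel set of $\nu$, there is a continuous $\kappa:\R\to[1,\infty)$ with $\kappa(\nu)\ge\nu|f|$. Then $f/\kappa(\nu)\to0$ as $\nu\to\infty$.

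Apply $\tanh$ to each coordinate of $e$. By Lemma~\ref{lm:code} and its proof, the image is a closed subset of the open cube $(-1,1)^E$, and $f/\kappa(\nu)$ is a continuous function on it. Points of the image can approach the boundary of the cube only if $|e|\to\infty$, which forces $\nu\to\infty$. So the function extends continuously by zero to the boundary, and then by Tietze's theorem to the closed cube. Kolmogorov's theorem gives
\[
f=\kappa(\iota^1)\sum_{k=0}^{2E}g_k\Big(\sum_{l=1}^E\gamma_{kl}(\tanh\iota^l)\Big).
\]

Use the state $(x,y,\alpha,\beta)\in\R^d\times\R^d\times\R\times\R$. Whenever a chain is needed, compute it in $\alpha$, using $2K$ layers with scalar messages. Accumulate each inner sum in $\beta$, and the outer sum in the relevant coordinate of $y$. Then recompute $\iota^1$ and multiply that coordinate by $\kappa(\iota^1)$. Do this for the $d$ coordinates in turn, and discard $\alpha$ and $\beta$ in the last layer. The resulting GNN outputs \eqref{eq:output} on every graph in $\cG_M$. \qed

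\subsection{Proof of Theorem~\ref{th:generic}}

The last sentence follows from step 3 of the proof of Theorem~\ref{th:main}, with any $K$ for which $B_K\ge4d$. Graphs that WL does not distinguish have equal output multisets in every GNN. It remains to treat graphs $G,G'$ with at most $n$ nodes that WL distinguishes but that have equal output multisets. We show that the weights for which such a pair exists lie in a null set.

A partition of the nodes is \emph{equitable} if, for all classes $C,C'$, every node of $C$ has the same number $a(C,C')$ of neighbors in $C'$. From any initial labeling, WL converges to the coarsest equitable partition on whose classes the labels are constant \cite{grohe}. For $G\sqcup G'$ labeled by $x$, we call these classes \emph{colors}.

\medskip\noindent\textbf{1. Removing translations.}
For a color $c$, let $\mu(c)$ be its number of nodes in $G$ minus its number in $G'$. Counting edges in each graph gives $\mu(c)a(c,c')=\mu(c')a(c',c)$. So the union $U$ of the colors with $\mu\ne0$ is a union of connected components. It is nonempty, and we work inside it from now on.

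Put $(\Delta x)_v=\sum_{u\in\cN(v)}(x_u-x_v)$ and $\xi=\Delta x$. Let $\cP$ be the coarsest equitable partition of $U$ on whose classes $\xi$ is constant, and let $N=|\cP|\le2n$. By \eqref{eq:learn} and induction, $y^t$ is constant on each class of $\cP$.

Let $\bar x$ be obtained by averaging $x$ over each class of $\cP$. The symmetric operator $\Delta$ preserves the functions that are constant on classes, so it commutes with averaging. Hence $\Delta\bar x=\xi$. Thus $\tau=x-\bar x$ satisfies $\Delta\tau=0$ and is constant on connected components. This has two consequences.

First, the colors in $U$ are exactly the nonempty sets $\{v\in C: x_v=z\}$ with $C\in\cP$ and $z\in\R^d$. Indeed, these sets split $\cP$ by the value of $\tau$. So they form an equitable partition with $x$ constant on classes, and they refine the colors. Conversely, $x$ and $\xi$ are constant on colors, so the colors refine $\cP$ and refine these sets.

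Second, let $z_C=\max_{v\in C}x_v$. If $a(C,C')>0$, then $C$ and $C'$ meet the same components, so $\tau$ has the same maximum on both. Therefore $z_{C'}-z_C=\bar x_{C'}-\bar x_C$, and
\begin{equation}\label{eq:xi}
\xi_C=\sum_{C'\in\cP}a(C,C')\,(z_{C'}-z_C).
\end{equation}

\medskip\noindent\textbf{2. Few parameters.}
Let $b_t\le N$ be the number of distinct values of $y^t$ on $U$, and put $b=b_R$. Fix one of the values $\eta$ of $y^R$. Among the classes with $y^R_C=\eta$, the largest $z_C$ is attained at least twice. Otherwise, by step 1, the nodes of $U$ with output $(z_C,\eta)$ would form a single color. That color has $\mu\ne0$, while each color outside $U$ contributes equally to $G$ and $G'$. So the output multisets would differ.

The vectors $z_C$ therefore take at most $N-b$ distinct values. Only their differences enter \eqref{eq:xi}. Hence $\xi$ is a linear function of some $\zeta\in\R^{d(N-b-1)}$. This function is determined by the numbers $a(C,C')$ and by which $z_C$ coincide.

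\medskip\noindent\textbf{3. Many equations.}
Write \eqref{eq:learn} as $y^t_C=\Theta_tf^t_C$, where $\Theta_t=[P_t,Q_t,\Lambda_t]$ and
\begin{equation}\label{eq:f}
f^t_C=\Big(\varphi(y_C^{t-1}),\ \sum_{C'}a(C,C')\varphi(y_{C'}^{t-1}),\ \xi_C\Big).
\end{equation}
Let $\rho_t$ be the dimension of the span of the differences $f^t_C-f^t_{C'}$ with $y^t_C=y^t_{C'}$. Modulo this span, the $f_C^t$ take at most $b_t$ values. So their rank is at most $\rho_t+b_t$.

By the choice of $\varphi$, their first blocks have rank $b_{t-1}$. Suppose the full vectors also have rank $b_{t-1}$. Then projection to the first block is injective on their span, so $y^{t-1}_C$ determines $f^t_C$. By linear independence, the second block of $f^t_C$ determines the number of neighbors with each value of $y^{t-1}$. So the partition by $y^{t-1}$ is equitable, and $\xi$ is constant on its classes. It therefore refines $\cP$, which gives $b_{t-1}=N$. We conclude that
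\[
\rho_t\ \ge\ \min(b_{t-1}+1,\,N)-b_t\ \ge\ b_{t-1}-b_t .
\]
If $b_s=N$ for some $0\le s\le R$, sum the weaker bound over $t>s$. Otherwise sum the stronger bound over all $t$, and use $b_0=1$ and $R+1\ge2n\ge N$. In both cases
\begin{equation}\label{eq:rho}
\sum_{t=1}^R\rho_t\ \ge\ N-b .
\end{equation}

\medskip\noindent\textbf{4. The exceptional weights.}
For each $t$, choose $\rho_t$ pairs $(C,C')$ with $y^t_C=y^t_{C'}$ whose differences $f^t_C-f^t_{C'}$ are linearly independent. Record these pairs, the numbers $N$, $b$ and $a(C,C')$, and the coincidences among the $z_C$. There are finitely many possible records.

Fix a record. Equations \eqref{eq:xi} and \eqref{eq:f} define $f^t_C$ as a $C^1$ function of $\zeta$ and $\Theta_1,\dots,\Theta_{t-1}$. Consider the open set where, for each $t$, the chosen differences are independent. On it, impose the equations $\Theta_t(f^t_C-f^t_{C'})=0$ for all chosen pairs. Their derivative in $(\Theta_1,\dots,\Theta_R)$ is block triangular, and the $t$th diagonal block has full row rank $d\rho_t$.

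By \eqref{eq:rho}, there are thus at least $d(N-b)$ independent equations, while $\zeta$ has dimension $d(N-b-1)$. By Lemma~\ref{lm:count}, the weights that admit a solution form a null set. The union of these sets over all records is null, and it contains all weights for which a pair $G,G'$ as above exists. \qed

\end{document}
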